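# The Free-Energy Cost of Agnostic Learning Is Its Sample Complexity, and a Chemical Reaction Network Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how much entropy a Markov jump process must produce to learn a classification task from noisy data. Suppose that its rates are constant, or symmetric in time, while each sample is presented. For a hypothesis set of Vapnik–Chervonenkis dimension $d$, excess risk $\varepsilon$, and failure probability $\delta$, the minimum is $\Theta((d+\ln(1/\delta))/\varepsilon^2)$. The lower bound holds for every network size, every speed, and every number of samples. It follows from an inequality, with an optimal leading constant, between dissipation and the distinguishability of two data distributions. An external clock with $k$ phases per sample weakens this inequality by a factor of order $k^2$, and this order is exact. A reversible mass-action network built around a single enzyme attains the minimum. For choosing among $N$ experts, its dissipation is of order $\ln(N)/\varepsilon^2$, whereas every network with one independent synapse per expert needs order $N/\varepsilon^2$.

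## 1 Introduction

Jaffard and Sbalzarini (2026) proved that a chemical reaction network (CRN) can learn a classification task by expert aggregation. Their guarantees are comparable to those of a spiking neural network (SNN) with hidden layers (Jaffard et al., 2026). They asked which components learning requires, and they suggested that biochemical networks may learn more efficiently than neuronal ones. Their evidence is a comparison of two constructions. To decide what is necessary, one needs a lower bound for all networks, expressed in a resource that molecules and neurons share. Free energy is such a resource. How much of it must be dissipated to learn to a given accuracy, and does a CRN achieve the minimum?

Existing thermodynamic bounds do not answer this question. Still et al. (2012) relate dissipation to stored information, and Goldt and Seifert (2017) bound the information learned about the labels by the entropy production of the weights. The best labeling of $d$ items carries at most $d\ln 2$ nats, however hard it is to find, so the latter bound does not grow with the required accuracy. D'Ambrosia et al. (2026) compute the Landauer cost of particular irreversible regression algorithms. Other recent work concerns tracking errors (Chen and Limmer, 2026), the speed of information acquisition (Kobayashi and Dechant, 2026), and the thermodynamics of classifiers (Hasegawa, 2026).

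Two lines of work are closer to ours. Trade-offs between energy and variance are known for receptors and readout networks that sense a concentration (Govern and ten Wolde, 2014; Lang et al., 2014; Harvey et al., 2023). Thermodynamic uncertainty relations bound the precision of currents (Barato and Seifert, 2015) and their response to perturbations that rescale forward and backward rates together (Ptaszyński et al., 2024). In learning, however, each sample may change all the rates arbitrarily. The small perturbation acts only on the *statistics* of the samples.

Here we prove an inequality for this situation. Suppose that two sample distributions differ by a relative amount $\gamma$. Then the relative entropy between the two resulting laws of the learner's state is at most $(1+O(\gamma))\gamma^2\Sigma$, where $\Sigma$ is the expected entropy production (Theorem 7). The classical chain rule gives a bound of order $\gamma^2M$ for $M$ samples. Dissipation can therefore replace the number of samples in statistical lower bounds. In particular, a learner cannot lower the order of its cost by reading more samples more gently.

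This leads to the following results. First, we show that the inequality is sharp (Proposition 8). Second, we bound the dissipation of every learner from below in terms of the Vapnik–Chervonenkis (VC) dimension, and we obtain a trade-off between regret and dissipation (Theorem 9). Third, we show that a reversible CRN matches these bounds (Theorem 10 and Corollary 11). Fourth, we prove an exponential separation between this CRN and all networks of independent synapses (Theorem 12). Finally, we show that without noise the cost can be logarithmic in $1/\varepsilon$ (Proposition 13). Section 5.5 discusses the role of each component. All proofs are in the Appendix.

## 2 Problem setting

We write $[n]=\{1,\dots,n\}$, $D(p\|q)$ for relative entropy, and $S(p)$ for Shannon entropy, in nats. The integral of $f$ under $p$ is $p(f)$. A Markov kernel $K$ acts on laws by $pK$ and on functions by $Kf$. The constants $C,C_0,C_1,\dots$ are positive and universal.

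Items belong to a finite set $\mathcal X$ and have labels in $\{\pm1\}$. The set of sample types is $\mathcal O=\mathcal X\times\{\pm1\}$. The training samples $o_m=(x_m,y_m)$, $m\in[M]$, are independent with unknown law $\mu$. The aim is to predict as well as the best member of a hypothesis set $\mathcal H\subset\{\pm1\}^{\mathcal X}$ of VC-dimension $d\ge1$. Nothing is assumed about $\mu$. This is the *agnostic* setting.

A sample acts on the learner by setting its transition rates, as catalytic input species do in a CRN.

**Definition 1 (Phase).** A phase is a non-explosive Markov jump process on a standard Borel space $\mathcal S$, run over an interval $[0,\tau]$, whose rates satisfy $Q_t=Q_{\tau-t}$.

Constant rates are the main example. An input that is ramped up and then down symmetrically, however slowly, is another. Detailed balance is not assumed.

**Definition 2 (Learner).** A $k$-phase learner consists of:

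- an initial law on $\mathcal S$;
- for each round $m$ and type $o$, a sequence of $k$ phases, which is run if $o_m=o$;
- for each $m$, a Markov kernel that does not depend on the samples and is applied at the end of round $m$;
- for each $m\ge0$, a possibly randomized readout, which maps the state after round $m$ to a classifier $\hat h_m\in\{\pm1\}^{\mathcal X}$.

We write $p_m^\mu$ for the law of the state after round $m$, averaged over the samples.

This covers stochastic CRNs with any number of hidden species and with reactions of any order. It also covers SNNs of any depth whose neurons and synapses are modeled as a jump process. The kernels between rounds represent operations such as the renormalization and decay steps of Jaffard and Sbalzarini (2026). The parameter $k$ counts the ticks of an *external* clock during one presentation. An internal clock is part of the state.

## 3 Description of the chemical reaction network

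### 3.1 Learning reactions

Write $\mathcal H=\{h_1,\dots,h_N\}$, repeating a hypothesis if necessary so that $N\ge3$. Each hypothesis is an expert. The sample $(x,y)$ is presented for one unit of time. During this time, the catalysts $X^{j,h_j(x)}$, $j\in[N]$, and $Y^y$ have concentration 1, while $X^{j,-h_j(x)}$ and $Y^{-y}$ are absent. If the experts are coordinates of the item, these catalysts are simply the input species. Otherwise, a reaction catalyzed by $X^{j,s}$ can be replaced by one reaction for each item $x$ with $h_j(x)=s$, catalyzed by input species that identify $x$.

The network contains one enzyme molecule with conformations $E^0,\dots,E^{N-1}$. It starts in $E^0$, and we set $E^N=E^0$. Each expert has a score species $Z^j$ and an inactive form $\bar Z^j$, both with $n$ initial copies. For $j\in[N]$ and $y\in\{\pm1\}$, the reactions are

$$
\begin{aligned}
E^{j-1}+\bar Z^j+X^{j,y}+Y^y\ &\underset{\beta_j/n}{\overset{\alpha_j/n}{\rightleftharpoons}}\ E^j+Z^j+X^{j,y}+Y^y,\\
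E^{j-1}+X^{j,-y}+Y^y\ &\underset{\beta_j}{\overset{\alpha_j}{\rightleftharpoons}}\ E^j+X^{j,-y}+Y^y,
\end{aligned}\tag{1}
$$

with stochastic mass-action kinetics. For parameters $\lambda\in(0,1]$ and $r\ge\lambda N$, we set $\alpha_1=2\lambda N$ and $\beta_N=\lambda N$. All other $\alpha_j$ and $\beta_j$ equal $r$.

One forward turn of the enzyme increases the score of every correct expert by one, and a backward turn undoes this. Since $\prod_j\alpha_j/\beta_j=2$, the cycle is driven by one fuel molecule of chemical potential $k_BT\ln2$. The fuel concentration is absorbed into $\alpha_1$.

### 3.2 Inference and network complexity

The readout is the hypothesis $h_j$ with the largest count $z^j$, with ties broken by index. The network has $4N$ reversible reactions and $3N$ species besides the catalysts. Each reaction has at most two non-catalytic reactants. It is a one-phase learner.

### 3.3 Comparison with spiking neural networks

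In the CRN of Jaffard and Sbalzarini (2026), and in the output layer of the SNN of Jaffard et al. (2026), the cumulated gain of an expert is updated from its own input and the label. With exponential weights, the gains need to be combined only for prediction. We abstract this architecture as follows.

**Definition 3 (Local learner).** Let $\mathcal X=\{\pm1\}^N$. A local $k$-phase learner consists of $N$ units, each evolving as in Definition 2. The units are independent given the samples, and unit $j$ depends on a sample $(x,y)$ only through $(x^j,y)$. The readout may depend arbitrarily on all units.

Network (1) is not local, because the enzyme couples the scores.

## 4 Performance measures

**Definition 4 (Entropy production).** Consider a phase with initial law $p$, final law $p'$, and path law $\mathbb P_p$. Its entropy production is
$$\operatorname{ep}(p):=D\big(\mathbb P_p\,\big\|\,\overleftarrow{\mathbb P}_{p'}\big),$$
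where $\overleftarrow{\mathbb P}_{p'}$ is the law of the time-reversed path of the same phase started from $p'$.

Since the protocol of a phase equals its reverse, this is the usual entropy production of stochastic thermodynamics (Seifert, 2012). It is the free energy irreversibly lost, in units of $k_BT$. On a finite state space where every transition has a reverse,
$$\operatorname{ep}(p)=S(p')-S(p)+\mathbb E\sum_{\text{jumps }a\to b}\ln\frac{Q_t(a,b)}{Q_t(b,a)}.\tag{2}$$
The last term is the heat released.

**Definition 5 (Dissipation).** Let $\operatorname{ep}_m$ be the total entropy production of the phases of round $m$, computed with the law of the state given $o_1,\dots,o_m$. For $A\subset\mathcal O$, let
$$\Sigma_\mu(A):=\mathbb E\sum_{m=1}^M\mathbf 1_{o_m\in A}\operatorname{ep}_m,\qquad \Sigma_\mu:=\Sigma_\mu(\mathcal O),\qquad\Sigma^*:=\sup_\mu\Sigma_\mu .$$

Preparation, readout, and the operations between rounds are not charged. Charging them would only strengthen the lower bounds. If $\mathcal S$ is finite and there are no operations between rounds, then (2) shows that the expected heat is at least $\Sigma_\mu-\ln|\mathcal S|$.

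**Definition 6 (Excess risk and regret).** Let
$$\mathcal E_\mu(h):=\mu(h(x)\ne y)-\min_{h'\in\mathcal H}\mu(h'(x)\ne y),\qquad R_M:=\sup_\mu\sum_{m=0}^{M-1}\mathbb E\,\mathcal E_\mu(\hat h_m).$$
A learner $(\varepsilon,\delta)$-learns $\mathcal H$ if $\mathbb P(\mathcal E_\mu(\hat h_M)>\varepsilon)\le\delta$ for every $\mu$.

A lower bound on $R_M$ is also a lower bound on the worst-case expected regret over individual sample sequences.

## 5 Theoretical results

### 5.1 Dissipation bounds distinguishability

**Theorem 7 (Dissipation inequality).** Let $\gamma>0$, and let $\mu$ and $\nu$ be laws on $\mathcal O$ that agree outside a set $A$ and satisfy
$$|\mu(o)-\nu(o)|\le\gamma\min\{\mu(o),\nu(o)\}\qquad\text{for all }o.$$

(i) If $\gamma<1/3$, every one-phase learner satisfies
$$D(p_M^\mu\|p_M^\nu)\le\frac{\gamma^2}{1-3\gamma}\,\Sigma_\mu(A).$$

(ii) If $\gamma\le1/(40k)$, every $k$-phase learner satisfies
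$$D(p_M^\mu\|p_M^\nu)\le1280\,k^2\gamma^2\,\Sigma_\mu(A).$$

The theorem is proven in Appendix 7.2. The constants do not depend on $M$, on the state space, or on the rates. Only the dissipation incurred on samples in $A$ counts, so the costs of learning about different items add up.

The result concerns the final state and cannot be obtained by bounding the information in the whole trajectory. A catalyst that accelerates a reaction at equilibrium is visible in the trajectory and dissipates nothing.

The proof starts from the fact that, given the state halfway through a phase of small dissipation, the initial and final states have nearly the same law. This is a conditional form of the relaxation bound of Shiraishi and Saito (2019). The importance of time-symmetric driving for the cost of computation was pointed out by Riechers et al. (2020). The main difficulty is to keep the factor $\gamma^2$ despite rare, strongly irreversible transitions.

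**Proposition 8 (Sharpness).** Consider two sample types $\pm1$. Let $\mu(\pm1)=(1\pm\theta)/2$ with $0<\theta<1$, and let $\nu$ be uniform, so that $\gamma=\theta/(1-\theta)$. The supremum of $D(p^\mu_M\|p^\nu_M)/\Sigma_\mu$ over one-phase learners and horizons $M$ is at least $\theta^2$. If $4$ divides $k$, the supremum over $k$-phase learners is at least $k^2\theta^2/128$.

The proof is in Appendix 7.3. Hence the leading constant 1 in (i) and the exponent of $k$ in (ii) are optimal. Some restriction on the protocol is therefore necessary, in agreement with the possibility of reversible computation (Bennett, 1982).

### 5.2 The cost of learning

**Theorem 9 (Lower bounds).** There is a constant $C_1$ such that the following holds for every $k$-phase learner, every $M$, and all $\varepsilon\le1/(400k)$ and $\delta\le1/8$.

(i) If the learner $(\varepsilon,\delta)$-learns $\mathcal H$, then
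$$\Sigma^*\ge C_1\frac{d+\ln(1/\delta)}{k^2\varepsilon^2}.$$

(ii) If $R_M\le\varepsilon M$, then $\Sigma^*\ge C_1d/(k^2\varepsilon^2)$. For $k=1$, we have $\Sigma^*\ge d/(135\,\varepsilon^2)$.

The proof is in Appendix 7.4. For one-phase learners with $R_M\le M/400$, part (ii) reads
$$\Sigma^*R_M^2\ge\frac{dM^2}{135}.\tag{3}$$
The guarantee of Jaffard and Sbalzarini (2026) rests on a regret of order $\sqrt{M\ln N}$ for $N$ experts. The coordinate experts on $\{\pm1\}^N$ have $d=\lfloor\log_2N\rfloor$. With a bounded number of phases, such a regret therefore costs a constant amount of free energy per sample, however it is implemented.

**Theorem 10 (Performance of the CRN).** There is a constant $C_2$ such that, for all $M\ge1$, $\lambda\in(0,1]$, and $\varepsilon,\delta\in(0,1)$, one can choose $r$ and $n$ so that network (1) has the following properties.

(i) $\Sigma^*\le19\lambda M+\min\{M,|\mathcal O|\}$.

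(ii) $R_M\le C_2\sqrt{dM/\lambda}$.

(iii) If $\lambda=1$ and $M\ge C_2(d+\ln(1/\delta))/\varepsilon^2$, it $(\varepsilon,\delta)$-learns $\mathcal H$.

The proof, in Appendix 7.5, takes a fast enzyme and large copy numbers. If $\lambda=1$ or $\lambda M\ge|\mathcal O|$, then $\Sigma^*R_M^2\le20C_2^2\,dM^2$. Varying $\lambda$ thus traces out the trade-off (3) up to a constant. Theorems 9(i) and 10(i, iii) together give our main result.

**Corollary 11 (Minimal dissipation).** For $\varepsilon\le1/400$ and $\delta\le1/8$, the infimum of $\Sigma^*$ over all one-phase learners that $(\varepsilon,\delta)$-learn $\mathcal H$, from any number of samples, is
$$\Theta\!\left(\frac{d+\ln(1/\delta)}{\varepsilon^2}\right).$$
Network (1) attains this order.

This is also the agnostic sample complexity of $\mathcal H$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Among one-phase learners, no SNN improves on the CRN by more than a constant factor, whatever its depth.

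### 5.3 Separation from independent synapses

**Theorem 12 (Cost of locality).** Let $N\ge2$, and let $\mathcal H$ consist of the coordinate functions on $\{\pm1\}^N$. Let $\varepsilon\le1/(400k)$. There is a constant $C_3$ such that every local $k$-phase learner that $(\varepsilon,1/8)$-learns $\mathcal H$ satisfies
$$\Sigma^*\ge C_3\frac{N}{k^2\varepsilon^2}.$$

The proof is in Appendix 7.6. By Theorem 10, network (1) solves the same task with $O(N)$ reactions and dissipation $O(\ln(N)/\varepsilon^2)$. The gap between $\ln N$ and $N$ holds against every local plasticity rule and every readout. It applies equally to chemical and neuronal units. It does not apply to SNNs whose synapses interact during training, for which we have only Theorem 9.

### 5.4 When the labels are noise-free

Let $\mathcal X=\{0,1\}^I$ and let $J$ be a family of subsets of $I$. A set $j\in J$ is *active* on $x$ if $\prod_{i\in j}x^i=1$. As in the class decomposition of Jaffard and Sbalzarini (2026), suppose that $y=+1$ exactly when some set of an unknown subfamily $F\subset J$ is active. Let the input species $X^i$ have concentration $x^i$. Start with one molecule $W^j$ for each $j\in J$, subject to
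$$W^j+Y^{-1}+\sum_{i\in j}X^i\ \underset{1/M}{\overset{1}{\rightleftharpoons}}\ \bar W^j+Y^{-1}+\sum_{i\in j}X^i.\tag{4}$$
Predict $+1$ when $W^j$ is present for some active $j$. This is a reversible version of the elimination rule of Valiant (1984).

**Proposition 13.** On noise-free samples presented for unit time, network (4) has expected classification error at most $2|J|/M$ and dissipation at most $|J|\ln(1+M)$.

The proof is in Appendix 7.7. Expected error $\varepsilon$ thus costs $O(|J|\ln(2|J|/\varepsilon))$. The polynomial dependence on $1/\varepsilon$ in Corollary 11 is the cost of averaging out noise.

### 5.5 The roles of different network components

A supply of free energy is necessary. It may come from fuel, from the input, or from the initial state, and Theorem 9 gives the amount. Hidden species and high-order reactions can enlarge the hypothesis set, but they cannot lower the order of the cost for a given set. Nearly irreversible steps are not needed, since the enzyme in (1) makes about one turn in three backward.

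Coupling is necessary for optimal cost, by Theorem 12. In (1), all scores share the same thermal fluctuations, so one fuel molecule pays for $N$ updates. The enzyme works as a small Brownian computer in the sense of Bennett (1982). Boyd et al. (2018) showed that modular designs incur additional dissipation, and Theorem 12 quantifies a cost of this kind for learning.

## 6 Conclusion

We showed that entropy production limits the distinguishability of nearby data distributions in the same way as the number of samples does. This determines the minimal dissipation of agnostic learning under time-symmetric presentation. A reversible CRN attains the minimum, while networks of independent synapses can miss it by a factor of order $N/\ln N$.

Two questions remain open. Our network has size proportional to $|\mathcal H|$ and uses a fast enzyme, so bounds on size or speed may raise the minimum. We also do not know the exact cost of noise-free learning.

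## 7 Appendix

### 7.1 Preliminary lemmas

We use the Donsker–Varadhan formula
$$D(p\|q)=\sup_f\{p(f)-\ln q(e^f)\},\tag{5}$$
where $f$ ranges over bounded measurable functions. Let $\varphi(t)=e^t-1-t$. Then
$$\varphi(t)\ge\frac{t^2}{2+|t|}.\tag{6}$$
This is clear for $t\ge0$. For $t=-s<0$, it is equivalent to $(2+s)e^{-s}-2+s\ge0$. The left side vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$.

**Lemma 14.** Let $a,c,b$ be the states at times $0,\tau/2,\tau$ of a phase started from $p$. Let $\rho_c$ be the law of $a$ given $c$, and let $\kappa_c$ be the transition kernel from time $\tau/2$ to time $\tau$. Then
$$D\big(\operatorname{law}(c,a)\,\|\,\operatorname{law}(c,b)\big)=\mathbb E\,D(\rho_c\|\kappa_c)\le\operatorname{ep}(p).$$
Moreover, $\operatorname{ep}$ is convex.

*Proof.* The equality is the chain rule. Under $\overleftarrow{\mathbb P}_{p'}$, the state at time $0$ given the state $c$ at time $\tau/2$ has law $\kappa_c$. Restricting both path laws to these two times and applying the chain rule gives the inequality. Both path laws are affine in $p$, and $D$ is jointly convex. ∎

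For bounded functions $f$ and $g$, we associate with a phase the variables
$$U=\bar f(c)-g(a),\qquad V=f(b)-\bar f(c),\qquad W=f(a)-\bar f(c),\tag{7}$$
where $\bar f(c)=\ln\kappa_c(e^f)$. By the Markov property, $\mathbb E[e^V\mid a,c]=1$. Hence $\mathbb Ee^{U+V}=\mathbb Ee^U$ and $\mathbb EV=-\mathbb E\varphi(V)$. We obtain
$$U+V=f(b)-g(a),\qquad U+W=f(a)-g(a),\qquad \mathbb E\varphi(U+V)=\mathbb E\varphi(U)+\mathbb E\varphi(V).\tag{8}$$
Note that $W$ and $V$ are the same function of $(c,a)$ and of $(c,b)$, respectively.

The next lemma involves the function $\ln(1+t+t^2/2)$, which Catoni (2012) used for heavy-tailed mean estimation.

**Lemma 15.** Let $\omega(t)=\min\{t+t^2/2,\,5\}$. If $t_1+t_2+t_3+t_4=0$, then
$$\omega(t_1)+\omega(t_2)+\ln(1+\omega(t_3))+\ln(1+\omega(t_4))\ge0.$$

*Proof.* We have $\omega\ge-1/2$. If some $\omega(t_i)$ equals 5, the sum is at least $\min\{9/2-2\ln2,\ \ln3-1\}>0$.

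Otherwise, put $u=1+t_3$, $v=1+t_4$, and $s=(u+v)/2$. Then $(t_1+t_2)/2=1-s$, and convexity of $t+t^2/2$ gives $\omega(t_1)+\omega(t_2)\ge(2-s)^2-1$. Furthermore,
$$(1+\omega(t_3))(1+\omega(t_4))=\frac{(1+u^2)(1+v^2)}4=s^2+\frac{(1-uv)^2}4,\qquad uv\le s^2 .$$

- If $|s|\ge1$, the sum is at least $(2-s)^2-1+2\ln|s|$. This is positive for $s\le-1$. It vanishes at $s=1$ and has derivative $2(s-1)^2/s\ge0$ for $s\ge1$.
- If $|s|\le1$, the product is at least $(1+s^2)^2/4$, so the sum is at least $(2-s)^2-1+2\ln((1+s^2)/2)$. This vanishes at $s=1$ and has derivative $-2(2-s)+4s/(1+s^2)\le0$. ∎

### 7.2 Proof of Theorem 7

Let $B=\gamma/(1-3\gamma)$ in case (i) and $B=1280k^2\gamma$ in case (ii). Fix a round $m$, and put $p=p^\mu_{m-1}$ and $q=p^\nu_{m-1}$. Let $K_o$ be the transition kernel of the presentation of $o$, and let $K_\mu=\sum_o\mu(o)K_o$. Let $\sigma_o$ be the total entropy production of this presentation when it starts from $p$.

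Fix a bounded function $f$ and put $g=\ln K_\nu e^f$. Write $\mathbb E_o$ for expectation when $o$ is presented with initial state $a\sim p$ and final state $b$. Define
$$\zeta=f(b)-g(a),\qquad\Psi_o=\mathbb E_o\varphi(\zeta).$$

**Lemma 16.** There is a number $\bar\zeta$, independent of $o$, such that
$$|\mathbb E_o\zeta-\bar\zeta|\le\Psi_o/\gamma+B\sigma_o\qquad\text{for all }o.$$

We first deduce the theorem. By the choice of $g$, we have $\sum_o\nu(o)\mathbb E_oe^\zeta=1$. Therefore $\sum_o\nu(o)\mathbb E_o\zeta=-\sum_o\nu(o)\Psi_o$. The differences $\Delta_o=\mu(o)-\nu(o)$ sum to zero and vanish outside $A$, so
$$\sum_o\mu(o)\mathbb E_o\zeta=\sum_{o\in A}\Delta_o(\mathbb E_o\zeta-\bar\zeta)-\sum_o\nu(o)\Psi_o\le\gamma B\sum_{o\in A}\mu(o)\sigma_o .$$
Here we used $|\Delta_o|\le\gamma\nu(o)$ to cancel the terms in $\Psi_o$, and then $|\Delta_o|\le\gamma\mu(o)$. Next,
$$(pK_\mu)(f)-\ln(qK_\nu)(e^f)=\sum_o\mu(o)\mathbb E_o\zeta+p(g)-\ln q(e^g).$$
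Applying (5) to $g$ and taking the supremum over $f$ gives
$$D(pK_\mu\|qK_\nu)\le D(p\|q)+\gamma B\sum_{o\in A}\mu(o)\sigma_o .$$
The kernel at the end of the round cannot increase the left side. Since $o_m$ is independent of the past, $p$ is the average of the conditional laws of the state given the past samples, also when we condition on $o_m=o$. Convexity of $\operatorname{ep}$, applied to each phase, gives $\mu(o)\sigma_o\le\mathbb E[\mathbf 1_{o_m=o}\operatorname{ep}_m]$. Summing over $m$, with $p_0^\mu=p_0^\nu$, proves the theorem. ∎

#### Proof of Lemma 16 in case (i)

Finitely many intervals have a common point if they intersect pairwise. It therefore suffices to prove, for all $o,o'$,
$$\big(\Psi_o/\gamma+\mathbb E_o\zeta+B\sigma_o\big)+\big(\Psi_{o'}/\gamma-\mathbb E_{o'}\zeta+B\sigma_{o'}\big)\ge0.\tag{9}$$

Let $F_\pm(t)=\varphi(t)/\gamma\pm t$. We claim that
$$F_\pm(t)\ge B\,\omega(\pm t/B)\qquad\text{for all }t.\tag{10}$$
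For $|t|\le6B$, inequality (6) and the identity $\gamma(2+6B)=2B$ give $F_\pm(t)\ge t^2/(2B)\pm t$, which implies (10). In particular, $F_\pm\ge12B$ at both endpoints. As $F_\pm$ is convex and vanishes at 0, it stays above $12B$ for $|t|\ge6B$. This proves (10).

By (10), $1+F_\pm/B\ge1/2$. Use the variables (7), and apply (5) to $\rho_c$ and $\kappa_c$ with the bounded function $\ln\big(1+F_\pm(f-\bar f(c))/B\big)$. Lemma 14 and $\ln(1+t)\le t$ give
$$\mathbb E_o\ln\big(1+F_\pm(W)/B\big)\le\sigma_o+\mathbb E_oF_\pm(V)/B.$$
Together with (8) and (10), this yields
$$
\begin{aligned}
\Psi_o/\gamma\pm\mathbb E_o\zeta+B\sigma_o&=\mathbb E_oF_\pm(U)+\mathbb E_oF_\pm(V)+B\sigma_o\\
&\ge B\,\mathbb E_o\big[\omega(\pm U/B)+\ln(1+\omega(\pm W/B))\big].
\end{aligned}
$$
Use the sign $+$ for $o$ and the sign $-$ for $o'$. Run both presentations from the same initial state $a$, and mark the variables of $o'$ by primes. By (8), $U+W=U'+W'$. Lemma 15 applied to $(U,-U',W,-W')/B$ now gives (9). ∎

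#### Proof of Lemma 16 in case (ii)

Let $L=40k\gamma\le1$ and $\chi(t)=e^{\mathrm it/L}-1$. We have
$$\chi(s+t)=\chi(s)+\chi(t)+\chi(s)\chi(t),\qquad|\chi|^2=-2\operatorname{Re}\chi,\tag{11}$$
and
$$|\chi(t)-\mathrm it/L|\le3\varphi(t)/L^2,\qquad|\chi(t)|^2\le6\varphi(t)/L^2.\tag{12}$$
Indeed, $|\chi(t)-\mathrm it/L|\le\min\{t^2/(2L^2),\,2|t|/L\}$. By (6), $\varphi(t)\ge t^2/6$ for $|t|\le4L$ and $\varphi(t)\ge2L|t|/3$ for $|t|\ge4L$. This gives the first inequality in (12), and the second follows from (11).

For a bounded random variable $T$, let $\Lambda(T)=|\mathbb E\chi(T)|^{1/2}$. By (11), $\mathbb E|\chi(T)|^2\le2\Lambda(T)^2$. We need three properties.

**(a)** $\Lambda(T+T')\le\Lambda(T)+\Lambda(T')$. This follows from (11) and the Cauchy–Schwarz inequality. It is the triangle inequality for the nonisotropic metric on a complex sphere (Rudin, 1980, Section 5.1).

**(b)** If $\mathbb Ee^T=1$, then $\Lambda(T)^2\le4\,\mathbb E\varphi(T)/L^2$. This follows from (12), $\mathbb ET=-\mathbb E\varphi(T)$, and $L\le1$.

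**(c)** If $D(\operatorname{law}T'\|\operatorname{law}T)\le\sigma$, then $\Lambda(T')\le\Lambda(T)+\sqrt{2\sigma}$. To see this, let $u^2$ and $v^2$, with $u,v\ge0$, be the densities of $T'$ and $T$ with respect to a common measure. The squared Hellinger distance satisfies $\int(u-v)^2\le\sigma$. Since $u^2-v^2=2v(u-v)+(u-v)^2$ and $|\chi|\le2$,
$$\Lambda(T')^2\le\Lambda(T)^2+2\sqrt{2\sigma}\,\Lambda(T)+2\sigma .$$

Now fix $o$. Let $a=a_0,a_1,\dots,a_k=b$ be the states at the boundaries of the phases. Let $K^{(l)}$ and $\sigma^{(l)}$ be the kernel and the entropy production of phase $l$. Define $f_k=f$ and $f_{l-1}=\ln K^{(l)}e^{f_l}$. Then $\zeta=\sum_{l=0}^k\zeta_l$, where
$$\zeta_0=f_0(a_0)-g(a_0),\qquad\zeta_l=f_l(a_l)-f_{l-1}(a_{l-1})\quad(l\ge1).$$
Put $\psi_l=\mathbb E\varphi(\zeta_l)$ and $\psi=\sum_{l\ge1}\psi_l$. We have $\mathbb Ee^{\zeta_l}=1$ for $l\ge1$, and $\mathbb Ee^\zeta=\mathbb Ee^{\zeta_0}$. Hence
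$$\mathbb E\zeta=\mathbb E\zeta_0-\psi,\qquad\Psi_o=\psi_0+\psi.\tag{13}$$

Apply (7) to phase $l$ with the functions $f_l$ and $f_{l-1}$. Here $\mathbb Ee^U=\mathbb Ee^V=1$. Properties (a)–(c), Lemma 14, and (8) give
$$\Lambda\big((f_l-f_{l-1})(a_{l-1})\big)=\Lambda(U+W)\le\Lambda(U)+\Lambda(V)+\sqrt{2\sigma^{(l)}}\le\frac{\sqrt{8\psi_l}}L+\sqrt{2\sigma^{(l)}}.$$
Let $\Lambda_l=\Lambda((f-f_l)(a_l))$, so that $\Lambda_k=0$. By Lemma 14 and (c),
$$\Lambda\big((f-f_l)(a_{l-1})\big)\le\Lambda_l+\sqrt{2\sigma^{(l)}}.$$
Combining the last two bounds by (a) gives $\Lambda_{l-1}\le\Lambda_l+\sqrt{8\sigma^{(l)}}+\sqrt{8\psi_l}/L$. We sum over $l$ and apply Cauchy–Schwarz to the $2k$ terms:
$$\Lambda_0^2\le16k\,(\sigma_o+\psi/L^2).\tag{14}$$

Define $\bar\zeta=L\operatorname{Im}\mathbb E\chi\big(f(a_0)-g(a_0)\big)$, which does not depend on $o$. Write $f(a_0)-g(a_0)=(f-f_0)(a_0)+\zeta_0$. By (11) and (12),
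$$\big|\mathbb E\chi(f(a_0)-g(a_0))-\mathrm i\,\mathbb E\zeta_0/L\big|\le\Lambda_0^2+\frac{3\psi_0}{L^2}+\frac12\Big(2\Lambda_0^2+\frac{6\psi_0}{L^2}\Big).$$
Taking imaginary parts and using (13) and (14), we conclude that
$$|\mathbb E\zeta-\bar\zeta|\le\psi+2L\Lambda_0^2+\frac{6\psi_0}L\le32kL\,\sigma_o+\frac{33k}L\Psi_o\le B\sigma_o+\frac{\Psi_o}\gamma .\qquad∎$$

### 7.3 Proof of Proposition 8

**One phase.** Take $M=1$ and $\mathcal S=\{\pm1\}$, with uniform initial law. While $o$ is presented, for unit time, the state is redrawn at rate $r$ from $\pi_o(s)=(1+\eta os)/2$, where $0<\eta<1$. The entropy production is the decrease of the relative entropy to $\pi_o$, so it is at most $-\frac12\ln(1-\eta^2)$. The law $p_1^\nu$ is uniform, and $p_1^\mu$ has mean $\theta\eta(1-e^{-r})$. Pinsker's inequality gives $D(p_1^\mu\|p_1^\nu)\ge\frac12\theta^2\eta^2(1-e^{-r})^2$. Let $r\to\infty$ and $\eta\to0$.

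**Several phases.** We use a geometric pump, in the spirit of Sinitsyn and Nemenman (2007). Let $k=4n$. The state is $(z,w)\in\mathbb R^2$, with independent initial values $z\sim\mathcal N(0,M/n)$ and $w\sim\mathcal N(0,1)$. A phase with parameters $(t,u)$ lasts one unit of time. At rate $r$, it draws $w'\sim\mathcal N(u,1)$ and jumps to $(z+t(w'-w),\,w')$. This process is reversible with respect to $e^{-(w-u)^2/2}\,dz\,dw$. Its entropy production is therefore the increase of differential entropy plus the decrease of $\mathbb E(w-u)^2/2$.

For the sample $o$, let the parameters $(t_l,u_l)_{0\le l\le k}$ follow the rectangle
$$(0,0)\to(1,0)\to(1,o/\sqrt n)\to(0,o/\sqrt n)\to(0,0),$$
with $n$ equal steps on each side. Phase $l$ uses $(t_l,u_l)$.

Condition on the samples, and suppose first that every phase contains a jump. Then the values $w_l\sim\mathcal N(u_l,1)$ at the ends of the phases are independent. In one round, $z$ changes by
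$$\sum_{l=1}^kt_l(w_l-w_{l-1})=\sum_{l=0}^{k-1}(t_l-t_{l+1})w_l\sim\mathcal N(o/\sqrt n,\ 2/n).$$
These increments are independent of each other and of the final $w$. Thus the final value of $\sqrt n\,z$ has law $\mathcal N(\sum_mo_m,\,3M)$, and the total entropy increase is $\frac12\ln3$. The heat per round is $\frac12\sum_l(u_l-u_{l-1})^2=1/n^2$. After averaging over the samples, (5) with $f=\theta\sqrt n\,z/4$, justified by truncation, gives
$$D(p_M^\mu\|p_M^\nu)\ge\frac{\theta^2M}4-M\ln\cosh\frac\theta4-\frac{3\theta^2M}{32}\ge\frac{\theta^2M}8.$$

For finite $r$, all laws are finite mixtures of Gaussians that do not depend on $r$, and the probability that every phase contains a jump tends to 1. Second moments therefore converge. Differential entropy is at most that of a Gaussian with the same covariance, and $D$ is lower semicontinuous. Hence
$$\liminf_{r\to\infty}\frac{D(p_M^\mu\|p_M^\nu)}{\Sigma_\mu}\ge\frac{\theta^2M/8}{M/n^2+\frac12\ln3}.$$
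As $M\to\infty$, this tends to $k^2\theta^2/128$. ∎

### 7.4 Proof of Theorem 9

Write $c(\gamma)$ for the coefficient of $\Sigma_\mu(A)$ in Theorem 7, using part (i) when $k=1$. We apply Assouad's method. Let $x_1,\dots,x_d$ be shattered by $\mathcal H$. For $s\in\{\pm1\}^d$, put
$$\mu_s(x_i,y)=\frac{1+\theta s_iy}{2d},\qquad A_i=\{x_i\}\times\{\pm1\}.$$
Fix $m\le M$, and let $\Gamma$ be the fraction of indices $i$ with $\hat h_m(x_i)\ne s_i$. Then $\mathcal E_{\mu_s}(\hat h_m)=\theta\Gamma$.

Let $\nu_{s,i}$ be obtained from $\mu_s$ by replacing $s_i$ with 0. This law does not depend on $s_i$. Under it, the probability that $\hat h_m(x_i)\ne s_i$, averaged over $s$, is $1/2$. Apply Theorem 7 to the first $m$ rounds, with $A=A_i$ and $\gamma=\theta/(1-\theta)$. By Pinsker's inequality, passing from $\nu_{s,i}$ to $\mu_s$ changes this probability by at most $\sqrt{c(\gamma)\Sigma_{\mu_s}(A_i)/2}$. Since $\sum_i\Sigma_{\mu_s}(A_i)\le\Sigma^*$, averaging over $i$ and $s$ gives
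$$2^{-d}\sum_s\mathbb E_{\mu_s}\Gamma\ge\frac12-\sqrt{\frac{c(\gamma)\Sigma^*}{2d}}.$$
Consequently, whenever the left side is at most $1/4$,
$$\Sigma^*\ge\frac d{8c(\gamma)}.\tag{15}$$
We will take $\theta\le8\varepsilon$, so that $\gamma\le1/(49k)$ and Theorem 7 applies.

**Part (ii).** Take $\theta=4\varepsilon$. If $R_M\le\varepsilon M$, then for some $m<M$ the expected excess risk averaged over $s$ is at most $\varepsilon$. Thus (15) holds. For $k=1$, we have $c(\gamma)=\theta^2/((1-\theta)(1-4\theta))$ and $\theta\le1/100$, which gives the constant $135$.

**Part (i).** Take $\theta=8\varepsilon$ and $m=M$. Then $\mathbb E_{\mu_s}\Gamma\le1/8+\delta\le1/4$, and (15) gives a bound of order $d/(k\varepsilon)^2$.

For the confidence term, let $\mu_\pm(x_1,y)=(1\pm2\varepsilon y)/2$. These two laws satisfy the hypothesis of Theorem 7 with $\gamma=5\varepsilon$. The event $\hat h_M(x_1)=+1$ has probability at least $1-\delta$ under $\mu_+$ and at most $\delta$ under $\mu_-$. By data processing,
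$$c(5\varepsilon)\,\Sigma^*\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac12\ln\frac1\delta .$$
Averaging the two bounds on $\Sigma^*$ proves (i). ∎

### 7.5 Proof of Theorem 10

Fix a sample sequence. There are finitely many such sequences, so the limits below are uniform in $\mu$.

**Entropy balance.** Give each state the weight
$$\pi=(\lambda N/r)^{\mathbf 1\{\text{the enzyme is not in }E^0\}}\prod_{j=1}^N\binom{2n}{z^j}.$$
For a forward reaction $a\to b$ of step $j$ in (1), we have $Q(a,b)/Q(b,a)=2^{\mathbf 1_{j=1}}\pi(b)/\pi(a)$. The initial state is deterministic and maximizes $\pi$. Let $\Xi$ be the net number of forward reactions of step 1. Summing (2) over the rounds gives
$$\sum_m\operatorname{ep}_m\le S(\text{final law})+\ln2\cdot\mathbb E\,\Xi .\tag{16}$$

**The limiting process.** First let $n\to\infty$ with $r$ fixed. The total jump rate is at most $6r$, so the number of jumps is dominated by a fixed Poisson variable. After any bounded number of jumps, the factors $z^j/n$ and $\bar z^j/n$ tend to 1. The sequence of reactions and their times therefore converges in total variation to that of an enzyme walking on its cycle with rates $\alpha_j,\beta_j$.

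This enzyme leaves $E^0$ forward at rate $2\lambda N$ and backward at rate $\lambda N$. It then performs a symmetric random walk until it returns to $E^0$. By the gambler's ruin formula, each excursion completes a turn with probability $1/N$. Within one round, an excursion that does not complete a turn has no net effect on the scores.

Now let $r\to\infty$. The number of excursions is dominated by a Poisson variable of mean $3\lambda NM$. Their numbers of steps have finite moments that do not depend on $r$, and their durations tend to zero. With probability tending to 1, no excursion is in progress at the end of any round. Consequently, jointly in $j$ and $m$,
$$z^j(m)-n\ \Longrightarrow\ \sum_{l\le m}\xi_l\,g_j(o_l),\qquad\Xi\ \Longrightarrow\ \sum_{m\le M}\xi_m,\qquad g_j(x,y):=\mathbf 1_{h_j(x)=y}.$$
Here the $\xi_m$ are independent, each the difference of independent Poisson variables of means $2\lambda$ and $\lambda$. They have mean $\lambda$ and variance $3\lambda$, and their law does not depend on the samples.

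In both limits, the number of jumps has bounded second moment, so expectations converge. Entropies converge as well, because entropy is continuous on any set of laws on a lattice with bounded first moments. It thus suffices to prove the claims for the limiting process with some slack. We then choose $r$ large, and afterwards $n$ large.

**Part (i).** The limiting final state is a function of the sums $\sum_{m:o_m=o}\xi_m$, one for each type that occurs. An integer-valued variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$ (Cover and Thomas, 2006, Chapter 8), which is at most $0.18+6v$. The variances add up to $3\lambda M$. The right side of (16) is therefore at most
$$(18+\ln2)\lambda M+0.18\min\{M,|\mathcal O|\}$$
in the limit, which proves (i).

**Part (ii).** Let
$$G_m=\max_j\Big|\sum_{l\le m}\big(\xi_lg_j(o_l)-\lambda\mu(g_j)\big)\Big|.$$
Since the readout maximizes the score, $\mathcal E_\mu(\hat h_m)\le2G_m/(\lambda m)$.

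The indicator functions $g_j$ have VC-dimension at most $d$. Their covering numbers at scale $\eta\le1$ in $L^2$ of any probability measure are therefore at most $(C/\eta)^{Cd}$. Reweighting the measure by $\xi^2$ gives the same bound for the functions $\xi g_j(o)$, relative to their envelope $|\xi|$. The uniform entropy inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) then gives
$$\mathbb EG_m\le C\sqrt{dm\,\mathbb E\xi_1^2}\le2C\sqrt{d\lambda m}.$$
Hence $R_M\le1+\sum_{m=1}^{M-1}4C\sqrt{d/(\lambda m)}$ in the limit, which proves (ii).

**Part (iii).** Let $\lambda=1$. Replacing $(\xi_m,o_m)$ by $(\xi'_m,o'_m)$ changes $G_M$ by at most $|\xi_m|+|\xi_m'|$. The increments $D_m$ of the Doob martingale of $G_M$ therefore satisfy $|D_m|\le|\xi_m|+3$. With $C_0=\mathbb Ee^{|\xi_1|+3}$ and $0\le t\le1$, we have
$$\mathbb E[e^{tD_m}\mid\text{past}]\le1+C_0t^2.$$
Markov's inequality with $t=\varepsilon/(8C_0)$ gives
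$$\mathbb P\big(G_M>\mathbb EG_M+\varepsilon M/4\big)\le e^{-\varepsilon^2M/(64C_0)}.$$
If $C_2$ is large enough, the right side is at most $\delta/2$ and $\mathbb EG_M\le\varepsilon M/4$. Then $\mathcal E_\mu(\hat h_M)\le\varepsilon$ with probability at least $1-\delta/2$ in the limit. ∎

### 7.6 Proof of Theorem 12

Let $\theta=8\varepsilon$ and $\gamma=\theta/(1-\theta)$. Let $\nu$ be uniform on $\mathcal O$, and let $\mu_j(x,y)=(1+\theta x^jy)\,\nu(x,y)$. Entropy production is additive over independent processes, so $\Sigma_\nu=\sum_j\Sigma_\nu^j$, where $\Sigma^j_\nu$ is the dissipation of unit $j$.

Fix $j$. Condition on all labels and on all coordinates other than the $j$th. These variables have the same law under $\nu$ and $\mu_j$. The products $x^j_my_m$ remain independent, with mean 0 under $\nu$ and mean $\theta$ under $\mu_j$. Unit $j$ is now a $k$-phase learner whose samples are these products, with rates that depend on the round. The other units are independent of it and have the same law in both cases. Apply Theorem 7 conditionally and average, using convexity of $D$. With $c(\gamma)$ as in Appendix 7.4, this gives
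$$D(p_M^\nu\|p_M^{\mu_j})\le c(\gamma)\,\Sigma_\nu^j .$$

For uniform $x$, we have $\mathcal E_{\mu_j}(h)=\frac\theta2\big(1-\mathbb E_x[h(x)x^j]\big)$. Hence the event
$$\Omega_j=\big\{\mathbb E_x[\hat h_M(x)x^j]\ge3/4\big\}$$
has probability at least $7/8$ under $\mu_j$. By Bessel's inequality, the events $\Omega_j$ are disjoint. At least $N-1$ of them therefore have probability at most $1/2$ under $\nu$. For these indices, Pinsker's inequality gives $c(\gamma)\Sigma_\nu^j\ge2(3/8)^2$. Thus
$$\Sigma_\nu\ge\frac{9(N-1)}{32\,c(\gamma)}\ge C_3\frac N{k^2\varepsilon^2}.\qquad∎$$

### 7.7 Proof of Proposition 13

Given the samples, the molecules are independent. Molecule $j$ is a reversible two-state chain, run for a time $T_j$ equal to the number of negative samples on which $j$ is active. Its initial state has equilibrium probability $1/(1+M)$. Its entropy production is the decrease of the relative entropy to equilibrium, hence at most $\ln(1+M)$. It ends in state $W^j$ with probability at most $1/M+e^{-T_j}$.

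For $j\in F$, we have $T_j=0$, so positive items are always classified correctly. Let $q_j=\mu(j\text{ is active},\ y=-1)$. Then $T_j$ is binomial with parameters $M$ and $q_j$, and $\mathbb Ee^{-T_j}\le e^{-Mq_j/2}$. The expected error is at most
$$\sum_{j\in J}q_j\Big(\frac1M+e^{-Mq_j/2}\Big)\le\frac{2|J|}M.\qquad∎$$
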